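# Path following for a target point when the speed may stop and reverse: the sharp excitation condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies path following by a target point attached to a kinematic unicycle whose speed is measured but imposed from outside, and may vanish or change sign arbitrarily. The look-ahead distance is assumed smaller than the minimal radius of curvature of the path, and the steering bound leaves a margin, however small. We construct a causal steering law for which, from every initial state and for every speed profile, the error decays exponentially in the $\phi$-variation of the signed distance travelled. Here $\phi(\ell)\sim\ell^2/\ln\ln(1/\ell)$ is Taylor's gauge for Brownian motion. The gauge is optimal: if it is replaced by one of larger order at zero, infinite variation no longer guarantees global convergence, for any causal law with bounded steering. The same threshold governs approximate parking with any number of on-axle trailers under small back-and-forth motions. For linear systems of controllability index $n\ge3$, stabilized with bounded state and input, the optimal gauge is $\ell^n$.

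## 1 Introduction

In many guidance problems the controller acts on the steering alone, while a driver or another system decides on the speed. Lane keeping with a camera and assisted parking are typical cases. Steering has no effect at rest, so convergence requires some excitation from the speed. We determine how much is needed when the controller does not know the future speed.

In [1], Laghrouche, Chitour, Harmouche and Ahmed obtain global path following for a target point placed at distance $d$ ahead of a unicycle. They use saturated controls and treat the parametrization of the path as an additional input. Their speed satisfies $0<V_{min}\le V\le V_{max}$, and they describe the lower bound as necessary for their results. The inversion of the target point dynamics had been studied in [2].

In [3], Samson allows speeds of both signs, provided that they are bounded, have a bounded derivative and do not tend to zero. Comparable persistency conditions appear in trajectory tracking [4, 5]. Such assumptions make the vehicle perform infinitely many displacements of a fixed size. They say nothing about oscillations of decreasing amplitude, for which the classical law can fail although the task is feasible (Section 5).

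In this paper, the speed is any locally integrable function. Excitation is measured by the generalized variation of the odometer signal $s(t)=\int_0^tV$.

- Under the geometric hypothesis of [1] and with an arbitrarily small steering margin, one causal law gives global convergence for every profile of infinite Taylor variation, at a rate exponential in this variation (Theorem 1).
- No causal law with bounded steering does so for a gauge of larger order (Theorem 2). In particular, infinite $p$-variation is a sufficient condition exactly when $p>2$. If the profile is known in advance, $p=2$ suffices.
- For linear systems, the optimal gauge is determined by the controllability index (Theorem 3).
- For approximate steering under small oscillations, Taylor's gauge suffices for every single-input system satisfying a Lie bracket condition. This includes trains of trailers of any length (Theorem 4).

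All our controllers use one device, which we call a *ratchet*. It is a causal signal that has bounded derivatives with respect to $s$, and yet grows when $s$ only oscillates.

The gauge comes from Taylor's theorem on Brownian paths [6]. The closest result outside control theory is Vovk's [7, 8]: a trader with unrestricted positions can make an infinite profit from a continuous price of infinite Taylor variation. In our problem the position, which is the heading error, must be bounded and must vary at a bounded rate, and the gain must be linear in the variation. To achieve this we prove a pathwise inequality in the spirit of [9], using Page's cumulative sums [10]. We also use Doob's upcrossing strategy, weighted over a dyadic grid as in Bruneau's method (see [8]). The rate constraint is handled by an auxiliary sequence analogous to a shadow price [11], selected by a fixed point argument as in [12].

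## 2 Vehicle model and reference trajectory

A *profile* is a locally integrable function $V:[0,\infty)\to\mathbb R$. Its odometer and mileage are
$$s(t)=\int_0^tV,\qquad m(t)=\int_0^t|V|.$$
We write $Df=g$ when $f$ is locally absolutely continuous and $\dot f=gV$ almost everywhere. For a given initial state, a signal is *causal* if its restriction to each $[0,t]$ depends only on $V|_{[0,t]}$.

A *gauge* is a continuous nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. We set
$$\mathrm{Var}_\phi(t)=\sup\sum_i\phi(|s(\tau_{i+1})-s(\tau_i)|),$$
where the supremum is over the partitions of $[0,t]$. For $0<\ell\le1$, let
$$\phi_2(\ell)=\frac{\ell^2}{\ln\ln(e^e/\ell)},\qquad \phi_n(\ell)=\ell^n\quad(n\ge3),$$
and let $\phi_n(\ell)=1$ for $\ell\ge1$. The letters $c,C$ denote positive constants, independent of the profile, which may change from line to line.

We identify the plane with $\mathbb C$. The vehicle has position $z$, heading $\psi$ and steering curvature $v$:
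$$Dz=e^{i\psi},\qquad D\psi=v,\qquad |v|\le\bar v. \tag{1}$$
Its target point is $z+de^{i\psi}$. The path $\gamma:\mathbb R\to\mathbb C$ is a $C^2$ curve parametrized by arclength, possibly closed, with tangent angle $\theta$ and curvature $|\kappa|\le\kappa_{max}$. We assume

**(H1)** $\quad d\kappa_{max}<1$,

**(H2)** $\quad\bar v>K:=\kappa_{max}/\sqrt{1-d^2\kappa_{max}^2}$.

The first hypothesis is that of [1]. The number $K$ is the steady steering required on a circle of curvature $\kappa_{max}$.

We first transfer the path to the axle. The interval $|\alpha|\le\arcsin(d\kappa_{max})$ is forward invariant for $\alpha'=\kappa-(\sin\alpha)/d$. A limit of solutions started farther and farther in the past therefore gives a solution that stays in this interval on all of $\mathbb R$. The curve $\Gamma=\gamma-de^{i(\theta-\alpha)}$ has derivative $\cos\alpha\,e^{i(\theta-\alpha)}$.

Parametrize $\Gamma$ by its arclength $r$. Its tangent angle is $\psi_r=\theta-\alpha$, and its curvature $\kappa_r=(\tan\alpha)/d$ is Lipschitz and bounded by $K$. By construction, $\Gamma+de^{i\psi_r}$ runs along $\gamma$.

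As in [1], the parameter $r(t)$ is a state of the controller, with input $u=Dr$. The errors are
$$y=y_1+iy_2=(z-\Gamma(r))e^{-i\psi_r},\qquad \xi=\psi-\psi_r\in\mathbb R,$$
and they satisfy
$$Dy=e^{i\xi}-u-i\kappa_ru\,y,\qquad D\xi=v-\kappa_ru. \tag{2}$$
The distance from the target point to $\gamma$ is at most $|y|+d|\xi|$.

The following proposition, proved in Section 3, provides the ratchet of order $n$.

**Proposition 1.** *For each $n\ge2$ there are $c>0$ and causal signals $G,DG,\dots,D^nG$ such that, for every profile, $G,\dots,D^{n-1}G$ vanish at $t=0$ and*
$$|D^jG|\le1\quad(1\le j\le n),\qquad G(t)\ge c\,\mathrm{Var}_{\phi_n}(t)-1. \tag{3}$$

Take $n=2$ and $h=DG$. Fix $0<\rho\le1/2$ with $K+\rho(8+5K)\le\bar v$, and put
$$\sigma(x)=\frac{x}{\max(1,|x|)},\qquad w=w_1+iw_2=\frac{y}{1+|y|},\qquad \xi^*=-\arcsin(\rho hw_2).$$
The control law is
$$u=\cos\xi+\rho hw_1,\qquad v=\kappa_ru+D\xi^*-2\rho\,\mathrm{sign}(V)\,\sigma(\xi-\xi^*). \tag{4}$$
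The term $D\xi^*$ is computed from $Dh$ and the first equation of (2), so it does not involve $v$.

**Theorem 1.** *Under (H1) and (H2), the law (4) is causal and satisfies $|v|\le\bar v$. There are $c>0$ and a continuous increasing function $\beta$ with $\beta(0)=0$ such that, for every profile, every initial state and all $t\ge0$,*
$$|y(t)|+|\xi(t)|\le\beta\big(|y(0)|+|\xi(0)|\big)\exp\big(-c\,\mathrm{Var}_{\phi_2}(t)\big). \tag{5}$$

**Proof of Theorem 1.** The map $y\mapsto w$ is $1$-Lipschitz, has a Lipschitz derivative and commutes with rotations. Since $|e^{i\xi}-u|\le2$ and $|u|\le1+\rho$, equation (2) gives $|Dw|\le2+2K$. Hence $|D\xi^*|\le2\rho(3+2K)$ and $|v|\le K+\rho(8+5K)$.

The closed loop is locally Lipschitz in $(z,\psi,r)$, with right-hand side bounded by $C|V|$. Its solutions are therefore unique and global.

Let $\zeta=\xi-\xi^*$. Then
$$\dot\zeta=-2\rho|V|\sigma(\zeta),\qquad Dy=-\rho hw+i(\sin\xi-\sin\xi^*)-i\kappa_ru\,y.$$
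Since $h(0)=0$, we have $\zeta(0)=\xi(0)$. Differentiating $|\zeta|e^{|\zeta|}$ shows that
$$|\zeta|\le a_0e^{-2\rho m},\qquad a_0=|\xi(0)|e^{|\xi(0)|}.$$

Now let $\Lambda=|y|e^{|y|}$. The rotation term does not affect $|y|$, and $(1+|y|)e^{|y|}\le1+2\Lambda$. Thus
$$\dot\Lambda\le-\rho\dot G\Lambda+(1+2\Lambda)|\zeta||V|.$$
As $G\le m$, both $\int_0^\infty2|\zeta||V|$ and $\int_0^\infty e^{\rho G}|\zeta||V|$ are at most $a_0/\rho$. Gronwall's lemma, applied to $e^{\rho G}\Lambda$, yields
$$\Lambda(t)\le(\Lambda(0)+a_0/\rho)\,e^{a_0/\rho}\,e^{-\rho G(t)}. \tag{6}$$
Finally $|y|\le\Lambda$, $|\xi|\le|\zeta|+|y|$ and $|\zeta|\le a_0e^{-\rho G}$. Together with (3), this proves (5). ∎

We next show that the gauge cannot be improved.

**Theorem 2.** *Let $\phi$ be a gauge with $\phi(\ell)/\phi_2(\ell)\to\infty$ as $\ell\to0$. Consider any causal law for (1), with any finite bound $\bar v$. For every initial state and every $\varepsilon>0$, there is a smooth bounded profile such that*
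$$\mathrm{Var}_\phi(\infty)=\infty,\qquad \sup_t|s(t)|\le\varepsilon,\qquad \sup_t|z(t)-z(0)|\le\varepsilon.$$
*In particular, the target point does not converge to the path if $z(0)$ is at distance more than $d+\varepsilon$ from it.*

**Proof of Theorem 2.** Let $\chi\ge0$ be smooth, supported in $(0,1)$, with integral $1$. Take independent fair signs $\epsilon_k$ and numbers $\eta_k>0$ with $\sum\eta_k^2=\delta$. Set $V(t)=\epsilon_k\eta_k\chi(t-k)$ on $[k,k+1]$.

The heading changes by at most $\bar v\eta_k$ during step $k$, so
$$\big|z(k+1)-z(k)-\epsilon_k\eta_ke^{i\psi(k)}\big|\le\bar v\eta_k^2.$$
By causality, $\psi(k)$ depends only on $\epsilon_0,\dots,\epsilon_{k-1}$. The sums $\sum\epsilon_k\eta_ke^{i\psi(k)}$ and $\sum\epsilon_k\eta_k$ are therefore martingales with second moments at most $\delta$. By Doob's maximal inequality, with probability at least $1/2$ both stay below $2\sqrt\delta$ in modulus. On that event $|s|\le3\sqrt\delta$ and $|z-z(0)|\le3\sqrt\delta+\bar v\delta$ at all times. These bounds are less than $\varepsilon$ for small $\delta$.

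It remains to choose the $\eta_k$. Taylor's theorem [6, Theorem 1] states that, for Brownian motion $B$ on $[0,T]$, the supremum of $\sum|\Delta B|^2/(2\ln\ln(1/|\Delta B|))$ over partitions of mesh less than $\tau$ tends almost surely to $T$ as $\tau\to0$. The $\phi$-variation of $B$ is consequently infinite almost surely.

Divide the steps into blocks, block $j\ge1$ having $N_j$ steps of size $(\delta2^{-j}/N_j)^{1/2}$. The $\phi$-variation is invariant under changes of time and lower semicontinuous for uniform convergence. By Donsker's theorem, we can take $N_j$ so large that the variation over block $j$ exceeds $j$ with probability at least $1-2^{-j}$. Then $\mathrm{Var}_\phi(\infty)=\infty$ almost surely, and some realization has all the required properties. ∎

**Remark 1.** If $s$ has no finite limit, then $\mathrm{Var}_{\phi_2}(\infty)=\infty$. Theorem 1 thus covers the speeds of [1] and [3]. If $V\ge V_{min}$, then $\mathrm{Var}_{\phi_2}(t)\ge V_{min}t-1$ and the convergence is exponential in time. Estimate (5) also gives stability uniformly over all profiles.

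**Remark 2.** The iterated logarithm is the price of causality. Suppose that the profile is known in advance and has infinite variation for the gauge $\min(\ell^2,1)$. Choose successive intervals $[\tau_i,\tau_i']$ whose increments $\ell_i=s(\tau_i')-s(\tau_i)$ satisfy $0<|\ell_i|\le1$ and $\sum\ell_i^2=\infty$. Let $\chi$ be a smooth nondecreasing function, zero on $(-\infty,0]$ and a positive constant on $[1,\infty)$, with $|\chi'|,|\chi''|\le1$. Define
$$G(t)=G(\tau_i)+\ell_i^2\,\chi\big((s(t)-s(\tau_i))/\ell_i\big)$$
on these intervals, and keep $G$ constant elsewhere. Then $|DG|,|D^2G|\le1$ and $G\to\infty$, so (6) gives convergence. By Theorem 2, no causal law achieves this for all such profiles.

## 3 Construction of the ratchet

A *strategy* is a sequence of continuous functions $F_k=F_k(X_0,\dots,X_k)$ with $|F_k|\le1$. We write $\Delta X_k=X_{k+1}-X_k$. Intervals are *non-overlapping* if their interiors are disjoint.

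We begin with two inequalities for real sequences. A third lemma combines them for sequences of polynomials.

**Lemma 1.** *There is a strategy such that, for all real $X_0,\dots,X_q$ and all non-overlapping index intervals $[p_i,q_i]\subset[0,q]$,*
$$c\sum_i\phi_2(|X_{q_i}-X_{p_i}|)\le\sum_{k<q}F_k\Delta X_k+C\sum_{k<q}(\Delta X_k)^2.$$

**Lemma 2.** *For each $\varepsilon>0$ there is a strategy with the following property. If $\nu$ non-overlapping index intervals in $[0,q]$ each contain an index with $|X_k|\le\varepsilon$ and one with $|X_k|\ge4\varepsilon$, then*
$$\varepsilon\nu/2\le|X_q|+\sum_{k<q}F_k\Delta X_k.$$

**Proof of Lemma 1.** For $j\ge1$, put $a_j=2^{-j}$ and $L_j=2\ln(j+1)$. We first fix $j$ and omit it from the notation. Let $x_k=\Delta X_k/a$ and $W_0=-L$. Define $W_{k+1}$ as the projection of $W_k+x_k-x_k^2$ onto $[-L,0]$, and let $O_k=(W_k+x_k-x_k^2)_+$ be the overflow.

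The function $\Phi(W)=e^W-e^{-L}(1+W+L)$ is convex, has its minimum $0$ at $-L$, and satisfies $\Phi'(0)\ge3/4$. Hence
$$\Phi(W_{k+1})+\tfrac34O_k\le\Phi(W_k+x_k-x_k^2).$$
For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2$. It follows that $e^{x-x^2}-1\le x+|x|\mathbf 1_{|x|>1/2}$ for every real $x$. Since $W_k\le0$,
$$\Phi(W_{k+1})-\Phi(W_k)+\tfrac34O_k\le(e^{W_k}-e^{-L})x_k+e^{-L}x_k^2+|x_k|\mathbf 1_{|x_k|>1/2}.$$

Multiply by $a_j^2$ and sum over $k$ and $j$. We have $\sum_je^{-L_j}\le1$, and the $a_j$ smaller than $2|\Delta X_k|$ have sum at most $4|\Delta X_k|$. Therefore
$$\tfrac34\sum_j\sum_{k<q}a_j^2O_k^j\le\sum_{k<q}F_k^+\Delta X_k+5\sum_{k<q}(\Delta X_k)^2, \tag{7}$$
where $F_k^+=\sum_ja_j(e^{W_k^j}-e^{-L_j})$ is continuous with values in $[0,1]$.

On the other hand, $x_k-x_k^2\le W_{k+1}-W_k+O_k$. Summing over $[p_i,q_i]$ gives, for every $j$,
$$a_j(X_{q_i}-X_{p_i})-a_j^2L_j\le\sum_{p_i\le k<q_i}\big((\Delta X_k)^2+a_j^2O_k^j\big). \tag{8}$$
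Suppose that $\ell=\min(X_{q_i}-X_{p_i},1)$ is positive, and take the smallest $j$ with $a_jL_j\le\ell/2$. Then $j\ge2$ and $a_{j-1}L_{j-1}>\ell/2$. This implies $a_j>\ell/(4L_j)$ and $2^{j/2}\le C/\ell$, and so $L_j\le C\ln\ln(e^e/\ell)$. The left side of (8) is thus at least $a_j\ell/2\ge c\phi_2(\ell)$.

Summing over $i$ and using (7) bounds the contribution of the positive increments. The same construction for $-X$ gives $F^-$, and $F=F^+-F^-$ is the required strategy. ∎

**Proof of Lemma 2.** Let $\pi$ be the projection onto $[0,1]$. Starting from $R_{-1}=0$, define $R_k$ as the projection of $R_{k-1}$ onto
$$\big[\pi(|X_k|/\varepsilon-3),\ \pi(|X_k|/\varepsilon-1)\big].$$
Then $R_k=0$ if $|X_k|\le\varepsilon$, and $R_k=1$ if $|X_k|\ge4\varepsilon$. So $F_k=-R_k\,\mathrm{sign}(X_k)$ is continuous, and $\sum_{k\le q}|R_k-R_{k-1}|\ge\nu$.

The sequence $R_k$ increases only when $|X_k|>3\varepsilon$ and decreases only when $|X_k|<2\varepsilon$. With $A_k=|X_k|-5\varepsilon/2$, summation by parts gives
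$$\sum_{k<q}F_k\Delta X_k\ge-\sum_{k<q}R_k\Delta A_k=-R_qA_q+\sum_{k\le q}A_k(R_k-R_{k-1})\ge-|X_q|+\frac{\varepsilon\nu}2.\qquad∎$$

Fix $n\ge2$ and put $N=n-1$. For $Y\in\mathbb R^n$, let
$$P_Y(x)=Y\cdot b(x),\qquad b(x)=(1,x,\dots,x^N).$$
Until the last step of this section we consider a signal $s$ with $\dot s=V$ and $|s|\le1$. Its initial value need not be zero.

Let $t_0<\dots<t_q\le t$. Suppose that the mileage on $[t_k,t_{k+1}]$ is $\eta_k$ for $k<q$, that the mileage on $[t_q,t]$ is at most $\eta_q$, and that $\sum\eta_k^2\le1$. Given vectors $Y_k$, set
$$e_k=\eta_k|P_{Y_k}(s(t_k))|.$$

**Lemma 3.** *There is an $\mathbb R^n$-valued strategy, depending only on $n$, such that whenever $1\le|Y_k|\le5$ for $0\le k\le q$,*
$$c\,\mathrm{Var}_{\phi_n}([t_0,t])\le\sum_{k<q}F_k\cdot\Delta Y_k+C_1\Big(1+\sum_{k<q}|\Delta Y_k|^2+\sum_{k=1}^qe_k\Big). \tag{9}$$
*The constants $c,C_1$ depend only on $n$.*

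**Proof of Lemma 3.** *Polynomial estimates.* Let $I\subset[-1,1]$ be an interval of length $\ell\le1$, let $x\in I$, and write $\|P\|_I=\max_I|P|$. By rescaling and equivalence of norms on polynomials of degree at most $N$,
$$\|P\|_I\ge c\max_j\ell^j|P^{(j)}(x)|,\qquad |P'|\le C\|P\|_I/\ell\ \text{ within distance }\ell\text{ of }I. \tag{10}$$
Also, for some $c_0>0$, we have $\max_j|P_Y^{(j)}(x)|\ge c_0$ whenever $|Y|\ge1$.

Choose a smooth compactly supported function $g_0(Y)$ that equals the root of $P_Y^{(N-1)}$ when $|Y|\le5$ and $|P_Y^{(N)}|\ge c_0$. In that case $|P_Y^{(N-1)}(x)|\ge c_0|x-g_0(Y)|$. If instead $|P_Y^{(N)}|<c_0$, a derivative of lower order has modulus at least $c_0$ at $x$. Since $g_0$ is bounded, both cases give
$$\|P_Y\|_I\ge c\,\ell^{N-1}\big(\ell+|x-g_0(Y)|\big)\qquad(1\le|Y|\le5). \tag{11}$$

*Three cases.* Let $k(\tau)$ be the largest $k\le q$ with $t_k\le\tau$. We have
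$$\mathcal E:=\int_{t_0}^t|P_{Y_{k(\tau)}}(s(\tau))|\,|V(\tau)|\,d\tau\le C+\sum_{k=1}^qe_k.$$
Consider an interval $[\tau,\tau']$ of a partition of $[t_0,t]$, with nonzero increment. After shortening it, we may assume that the interval $I$ between $s(\tau)$ and $s(\tau')$ has length $\ell\le1$. Its index interval is $[p,p']=[k(\tau),k(\tau')]$, and these index intervals are non-overlapping. Let $0<\delta\le1/3$ be a small constant depending only on $n$.

**Case 1:** $|g_0(Y_k)-g_0(Y_p)|>\delta\ell$ for some $k\in[p,p']$.

In Lemma 1, applied to the sequence $g_0(Y_k)$, the interval $[p,k]$ contributes at least $\phi_2(\delta\ell)\ge c\phi_n(\ell)$.

If Case 1 does not hold, let $M=\max_{p\le k\le p'}\|P_{Y_k}\|_I$, attained at an index $k^*$ and a point $x^*\in I$. Take a power of two $\lambda\in(\delta\ell/2,\delta\ell]$ and an integer $i$ with $|g_0(Y_p)+i\lambda-x^*|\le\lambda$. Then $|i|\le C/\lambda$, and (11) gives $M\ge c\lambda^N(1+|i|)$. Set
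$$g_{\lambda,i}(Y)=P_Y(g_0(Y)+i\lambda),\qquad X_k=g_{\lambda,i}(Y_k).$$
By (10), if $\delta$ is small enough,
$$|X_k-P_{Y_k}(x)|\le M/100\qquad\text{for }k\in[p,p'],\ x\in I,\ |x-x^*|\le\delta\ell.$$
In particular, $|X_{k^*}|\ge0.99M$.

**Case 2:** $|X_k|\ge M/10$ throughout $[p,p']$.

The signal $s$ crosses the set of points $x$ just described, which has length at least $\delta\ell$. So $[\tau,\tau']$ contributes at least $0.09M\delta\ell\ge c\ell^n$ to $\mathcal E$.

**Case 3:** $|X_k|<M/10$ for some $k\in[p,p']$.

Take a power of two $\varepsilon\in[M/10,M/5)$. Then $[p,p']$ is counted by Lemma 2 for the sequence $X_k$ at level $\varepsilon$, and $\varepsilon\ge c_1\lambda^N(1+|i|)$ for a constant $c_1>0$. When that inequality is multiplied by the weight $\lambda^n/\varepsilon$, the interval contributes $\lambda^n/2\ge c\ell^n$.

*Summation.* Consider all triples $(\lambda,i,\varepsilon)$ in which $\lambda\le1$ and $\varepsilon$ are powers of two, $|i|\le C/\lambda$ and $\varepsilon\ge c_1\lambda^N(1+|i|)$. Their weights are summable:
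$$\sum\frac{\lambda^n}{\varepsilon}\le C\sum_\lambda\lambda\sum_{|i|\le C/\lambda}\frac1{1+|i|}<\infty.$$
Add the weighted inequalities of Lemma 2 for these triples, the inequality of Lemma 1 for $g_0$, and the bound on $\mathcal E$. Every interval of the partition contributes at least $c\phi_n(\ell)$ to the left side.

After multiplication by a common cutoff equal to $1$ on $|Y|\le5$, all the functions $g$ involved are bounded in $C^2(\mathbb R^n)$ by one constant. Each scalar strategy $F^g$ therefore satisfies
$$F_k^g\,\big(g(Y_{k+1})-g(Y_k)\big)\le F_k^g\,\nabla g(Y_k)\cdot\Delta Y_k+C|\Delta Y_k|^2.$$
The weighted sum of the vectors $F_k^g\nabla g(Y_k)$ converges uniformly and does not depend on the partition. Divided by a constant, it is a strategy satisfying (9). ∎

**Proof of Proposition 1.** *Step 1: the update rule.* Assume $|s|\le1$. Put $\eta_k=1/(4\sqrt n\,(k+1))$, and let $t_k$ be the first time at which the mileage reaches $\eta_0+\dots+\eta_{k-1}$. Only finitely many $t_k$ lie in any bounded time interval. At time $t_k$ we choose $u_k\in[-1,1]$ and update
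$$Z_k=Z_{k-1}+\eta_ku_k\,b(s(t_k)).$$
Each update has norm at most $1/4$.

The updates are grouped into *epochs*. Let $\mathbf e=(0,\dots,0,1)$. The first epoch starts from $Z=-3\mathbf e$. An epoch ends with the first sampling interval for which $|Z_k|\le2$. We then subtract from $Z_k$ the positive multiple of $\mathbf e$ that makes its norm equal to $3$, and start the next epoch. The multiple subtracted is at least $1$.

Within an epoch, number the samples from $0$, keeping their step sizes. Thus $|Z_{-1}|=3$. Let $F$ be the strategy of Lemma 3, and fix $0<\epsilon\le\min(1/2,1/(4C_1))$. We choose $u_k$ together with an auxiliary vector $Y_k$ so that
$$Z_k=Y_k-\epsilon F_k(Y_0,\dots,Y_k),\qquad u_kP_{Y_k}(s(t_k))=-|P_{Y_k}(s(t_k))|. \tag{12}$$
Such a pair exists. Indeed, the continuous map
$$(Y,u)\mapsto\Big(Z_{k-1}+\eta_ku\,b(s(t_k))+\epsilon F_k(Y_0,\dots,Y_{k-1},Y),\ \ \sigma\big(u-P_Y(s(t_k))\big)\Big)$$
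sends $\{|Y|\le|Z_{k-1}|+1\}\times[-1,1]$ into itself, and its fixed points satisfy (12). By Brouwer's theorem they form a nonempty compact set, in which we select the lexicographically smallest. This rule is causal.

*Step 2: each epoch contains a bounded variation.* By (12), $Y_k\cdot(Z_k-Z_{k-1})=-e_k$. Summing by parts from $1$ to $q$ gives
$$|Z_q|^2+\sum_{k<q}|\Delta Y_k|^2+2\epsilon\sum_{k<q}F_k\cdot\Delta Y_k+2\sum_{k=1}^qe_k=|Z_0|^2+\epsilon^2(|F_q|^2-|F_0|^2).$$
Suppose that $2<|Z_k|\le7/2$ for $-1\le k<q$. Then $1\le|Y_k|\le5$ for $0\le k\le q$, so Lemma 3 applies. For every $t$ in the $q$-th sampling interval, we obtain
$$|Z_q|^2+2c\epsilon\,\mathrm{Var}_{\phi_n}([t_0,t])\le|Z_0|^2+1\le(13/4)^2+1<(7/2)^2.$$
By induction, $|Z_k|\le7/2$ always, and the variation over an epoch is bounded by a constant.

Let $J(t)$ be the number of epochs begun by time $t$. A partition interval that straddles the end of an epoch contributes at most $1$. Hence $\mathrm{Var}_{\phi_n}(t)\le CJ(t)$.

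*Step 3: the ratchet for bounded signals.* Return to the original numbering, and let $u(t)=u_k$ on the $k$-th sampling interval. Define
$$\mu_j(t)=\int_0^ts^ju|V|,\qquad0\le j\le N.$$
Since $\sum\eta_k^2<\infty$, the vector $\mu(t)$ differs by a bounded amount from $\sum_{t_k\le t}\eta_ku_kb(s(t_k))$. This sum is the current $Z$ plus all the multiples of $\mathbf e$ subtracted so far, including the initial $3\mathbf e$. So $\mu_0,\dots,\mu_{N-1}$ are bounded and $\mu_N\ge J-C$.

Set
$$H_j(t)=\frac1{j!}\int_0^t(s(t)-s(\tau))^j\,u(\tau)|V(\tau)|\,d\tau.$$
Then $DH_j=H_{j-1}$ for $j\ge1$, and $DH_0=u\,\mathrm{sign}(V)$. By the binomial formula, $H_0,\dots,H_{N-1}$ are bounded and $(-1)^NN!\,H_N=\mu_N+O(1)$. A small positive multiple of $(-1)^NH_N$ satisfies (3).

*Step 4: arbitrary profiles.* Apply this construction to the signals $\sin s$ and $\cos s$, and add the two ratchets. By the chain rule, the first $n$ derivatives of the sum with respect to $s$ are bounded, and those of order less than $n$ vanish initially.

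An interval on which $s$ has an increment of modulus $\ell$ contains one on which $\sin s$ or $\cos s$ has an increment of modulus at least $\min(\ell,1)/2$. The $\phi_n$-variation of $s$ is therefore at most a constant times the sum of those of $\sin s$ and $\cos s$. A final rescaling gives (3). ∎

**Remark 3.** The controller has memory, solves a fixed point equation at each sample and uses exact measurements of $V$. Its steering is bounded but may be discontinuous. We make no claim of robustness to measurement noise.

## 4 Linear systems and vehicles with trailers

Linearized path-following errors along a line or a circle take the form
$$\dot x=V(t)(Ax+Bu). \tag{13}$$
Let $(A,B)$ be controllable. Its controllability index is the smallest $n$ for which $[B,AB,\dots,A^{n-1}B]$ has full row rank.

**Theorem 3.** *Suppose that the controllability index is $n\ge2$.*

*(i) There is a feedback $u=L(t)x$, with $L$ causal and uniformly bounded, such that for every profile*
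$$|x(t)|\le C|x(0)|\exp\big(-c\,\mathrm{Var}_{\phi_n}(t)\big).$$

*(ii) Let $\phi$ be a gauge with $\phi/\phi_n\to\infty$ at zero. For every $x(0)$ outside a certain hyperplane, and every causal control that keeps $|x|+|u|$ bounded uniformly over all profiles, there is a profile with $\mathrm{Var}_\phi(\infty)=\infty$ for which $x(t)\not\to0$.*

**Proof of Theorem 3.** (i) By Brunovský's normal form [13], it suffices to treat a chain $D^\nu y=u$ with $\nu\le n$. Let $G$ be the ratchet of order $n$ and put $\tilde y=e^Gy$. By Leibniz's rule,
$$(D^j\tilde y)_{j<\nu}=e^G\,T(t)\,(D^jy)_{j<\nu},$$
where $T$ is bounded and triangular with unit diagonal. Moreover, $e^{-G}D^\nu\tilde y-u$ is a linear function of the state with bounded causal coefficients.

A bounded causal linear feedback can thus impose $\Pi(D)\tilde y=0$, where $\Pi$ is a real monic polynomial of degree $\nu$ with simple roots on the imaginary axis. The vector $(D^j\tilde y)_{j<\nu}$ then evolves by $e^{s(t)A_0}$, where $A_0$ is the companion matrix of $\Pi$. This exponential is bounded for $s\in\mathbb R$, so $|x|\le C|x(0)|e^{-G}$.

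(ii) Take $p\ne0$ with $p^TA^jB=0$ for $j\le n-2$, and suppose $p^Tx(0)\ne0$.

If $n=2$, the function $y=p^Tx$ has uniformly bounded $Dy$ and $D^2y$. The proof of Theorem 2 applies with $y$ and $Dy$ in place of $z$ and $e^{i\psi}$. It gives a profile of infinite $\phi$-variation for which $y$ stays arbitrarily close to $y(0)$.

If $n\ge3$, choose $0<\ell_k\le1$ with $\sum\ell_k^n$ arbitrarily small and $\sum\phi(\ell_k)=\infty$. Let $s$ go monotonically from $0$ to $\ell_k$ and back, for each $k$ in turn. We have
$$|D(p^Te^{-sA}x)|=|p^Te^{-sA}Bu|\le C|s|^{n-1}.$$
So $p^Te^{-sA}x$ changes in total by at most $C\sum\ell_k^n$, and cannot tend to zero. ∎

Each trailer raises the controllability index of the linearization, so one might expect each trailer to require more excitation. For approximate steering of the nonlinear system, this is not so. Consider
$$Dx=f_0(x)+uf_1(x),\qquad|u|\le\bar u, \tag{14}$$
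where $\bar u>0$ and $f_0,f_1$ are smooth vector fields on a connected manifold.

**Theorem 4.** *Suppose that $f_1$ vanishes nowhere and that $f_1$ and $f_2=[f_0,f_1]$ generate a Lie algebra of full rank at every point. For every initial state and every nonempty open set $\Omega$, there are $\varepsilon>0$ and a causal control that brings (14) into $\Omega$ in finite time for every profile with $\sup|s|\le\varepsilon$ and $\mathrm{Var}_{\phi_2}(\infty)=\infty$.*

**Proof of Theorem 4.** Call a point *good* if the conclusion holds on a neighborhood of it, with one value of $\varepsilon$. The good points form an open set containing $\Omega$, and one $\varepsilon$ serves for any compact set of good points. Every tail of an admissible profile has infinite variation and amplitude at most $2\varepsilon$. Hence a point is good if, for small $\varepsilon$, a neighborhood of it can be steered in finite time to a fixed compact set of good points.

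Let $S$ be the closed set of the remaining points. We use Bony's theorem [14]: if a smooth vector field $f$ satisfies $fU(x)=0$ whenever $U$ is smooth and $U|_S$ has a local maximum at $x$, then $S$ is invariant under the flow of $f$ in both directions. We verify this condition for $f_1$ and $f_2$. Chow's theorem then gives $S=\emptyset$.

Place such a local maximum at the origin of a chart, with $U(0)=0$.

**Case 1:** $f_1U(0)\ne0$.

After subtracting $|x|^2$ from $U$, the compact set $Q=\{|x|=R,\ U\ge-R^2/2\}$ consists of good points for small $R$. The point $\tilde x=\exp(-sf_0)x$ satisfies $D\tilde x=u(f_1(\tilde x)+O(s))$. Take $u=\pm\bar u\,\mathrm{sign}(V)$, with the sign of $f_1U(0)$. For small $R$ and $\varepsilon$, the function $U(\tilde x)$ increases at rate at least $c|V|$ while $|\tilde x|\le R$.

The mileage is infinite. So, from any initial point close to $0$, the point $\tilde x$ reaches $Q$, and $x$ is then within $O(\varepsilon)$ of $Q$. Thus $0$ is good, a contradiction. It follows that $S$ is invariant under $f_1$.

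**Case 2:** $f_2U(0)\ne0$.

Choose coordinates $(w,y)$ with $f_1=\partial_w$. Locally, membership in $S$ depends only on $y$, and $\partial_wU(0)=0$ by Case 1. We may therefore replace $U$ by $U(0,y)-|y|^2$. The compact set $Q=\{w=0,\ |y|=R,\ U\ge-R^2/2\}$ consists of good points for small $R$.

Write $x=\exp(\omega f_1)\exp(sf_0)(0,\eta)$. The input acts only on $\omega$, and $\omega=0$ with $\eta$ constant is a solution for $u=0$. Hence
$$D\omega=u+\omega\,a(\omega,\eta,s),\qquad D\eta=\omega\,b(\omega,\eta,s),$$
with $a,b$ smooth. Here $b(0,0,0)$ is the $y$-component of $\partial_wf_0(0)=-f_2(0)$. So $B=\nabla U(\eta)\cdot b$ does not vanish near the origin. For $H=\omega B$, we get
$$DU(\eta)=H,\qquad DH=(B+\omega\,\partial_\omega B)u+O(\omega).$$
Fix $R$ small. For small $\varepsilon$ and $\delta$, as long as $|\eta|\le R$ and $|H|\le\delta$, we have $\omega=O(\delta)$, and an admissible input can give $DH$ any value in $[-\delta,\delta]$.

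First drive $H$ to zero with $DH=-\delta\,\mathrm{sign}(HV)$. This takes mileage $|H(0)|/\delta$. If the initial point is close enough to $0$, it ends with $|\eta|<R$ and $U(\eta)=U_1\ge-R^2/4$.

Then start a ratchet $G$ of order $2$ and impose $DH=\delta D^2G$. This gives $H=\delta DG$ and $U(\eta)=U_1+\delta G$. For $\delta\le R^2/4$, we keep $U(\eta)\ge-R^2/2$. Since $G\to\infty$, the point $\eta$ reaches the sphere $|\eta|=R$ in finite time. At that time $x$ is within $O(\varepsilon+\delta)$ of $Q$. Thus $0$ is good, again a contradiction. ∎

**Remark 4.** For a unicycle towing any number of on-axle trailers, without joint limits, $f_1=\partial_\psi$ and $f_0$ is linear in $(\cos\psi,\sin\psi)$. Hence $[f_1,[f_1,f_0]]=-f_0$, and $f_1,f_2$ generate the same Lie algebra as $f_0,f_1$. This algebra has full rank by [15], so Theorem 4 applies. Theorem 2, applied to the tractor, shows that no gauge of larger order can replace $\phi_2$.

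## 5 Example

The following family allows a comparison in closed form:
$$s(t)=(1+t)^{-a}\sin t,\qquad a>0.$$

Its $k$-th swing has size of order $k^{-a}$, and $\sum_k\phi_2(k^{-a})$ diverges for $a\le1/2$. Under (H1) and (H2), the law (4) therefore converges globally for all $a\le1/2$, without knowing $a$. For $a<1/2$, the error is $O(\exp(-ct^{1-2a}/\ln\ln t))$.

For $a>1/2$, we have $|D(z-se^{i\psi})|\le\bar v|s|$ and $\int_0^\infty|s||V|<\infty$. The displacement of the vehicle is then bounded independently of the control. A distant path cannot be reached, even if the profile is known in advance.

Finally, consider the classical linearized closed loop on a straight line (see [3]):
$$Dy=\xi,\qquad D\xi=-k_1y-k_2\,\mathrm{sign}(V)\,\xi,\qquad k_1,k_2>0.$$
The function $E=k_1y^2+\xi^2$ satisfies $\dot E=-2k_2|V|\xi^2$. For $\omega=\xi+k_1sy$, we have $\dot\omega=-g|V|\xi$, where $g=k_2-k_1s\,\mathrm{sign}(V)$ lies in $[k_2/2,2k_2]$ for large $t$. Thus
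$$\frac{d}{dt}\omega^2\le g|V|(k_1^2s^2y^2-\xi^2).$$
For large $T$, a nonzero solution with $\omega(T)=0$ consequently satisfies
$$E(\infty)\ge E(T)\Big(1-C\int_T^\infty s^2|V|\Big),$$
and the right side is positive when $a>1/3$. In the range $1/3<a\le1/2$, this classical loop is not asymptotically stable for any choice of gains, while (4) converges globally.

## 6 Conclusion

In this article, we have determined the order of excitation that a causal, bounded steering law needs in order to guarantee global path following when the speed is not controlled. It is given by Taylor's variation of the odometer, and the obstruction comes from speed profiles that imitate Brownian motion. Under (H1) and (H2), one saturated law attains this threshold. The ratchet behind it also gives the optimal gauge for controllable linear systems of index at least two, and approximate parking with trailers under small oscillations. Our converse results concern classes of profiles defined by a gauge and do not characterize individual profiles. The effect of odometer noise and of actuator delay on the threshold remains to be studied.
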